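\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\F{\mathbb{F}}
\def\V{\mathcal{V}}

\title{Clustering Decompositions under a Max-norm Constraint:\\ A Nearly Linear Exponent on the Binary Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a translation-invariant binary affinity matrix on $\F_2^d$ with max-norm $\gamma$ is exactly a signed sum of $\exp(O(\gamma\log 2\gamma))$ clustering matrices, whatever its size. Equivalently, a Boolean function of spectral norm $\gamma$ is a signed sum of that many subspace indicators. This improves the doubly exponential bound of Green and Sanders and the bound $\exp(\gamma^{3+o(1)})$ of Sanders. Our method also gives smaller parity decision trees, and a regularity theorem whose exponent is optimal up to a logarithm.
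\end{abstract}

\section{Introduction}
The incidence matrix of a clustering has max-norm one, however many clusters there are and however unequal their sizes. Jalali and Srebro \cite{JS12} used this fact to relax correlation clustering to a convex problem. How faithful such a surrogate is depends on the converse: how much cluster structure does a small max-norm force? At norm one the answer is known, since the ones of a binary matrix must then form blocks with disjoint rows and disjoint columns \cite{Liv95}. For a binary matrix $A$ of larger max-norm $\gamma$, we would like to write
\begin{equation}
A=\sum_{i=1}^{L}\pm K_i
\label{eq:decomp}
\end{equation}
with clustering matrices $K_i$, and with $L$ small and independent of the size of $A$. Any such expression gives $\gamma\le L$, so the question is how large $L$ has to be in terms of $\gamma$.

We study this question when the nodes are binary vectors and the affinity of two nodes depends only on the set of coordinates where they differ (Section~\ref{sec:setup}). It is then the quantitative idempotent problem for Boolean functions. Green and Sanders \cite{GS08a} proved $L\le\exp(\exp(O(\gamma^4)))$, and Sanders \cite{San19} improved this to $L\le\exp(\gamma^{3+o(1)})$. We prove $L\le\exp(O(\gamma\log2\gamma))$ (Section~\ref{sec:guarantee}).

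Our proof first reduces the dimension to a polynomial in $\gamma$ and then applies a new bound on parity decision trees (Section~\ref{sec:trees}). Both steps use one concave potential, which measures how much Fourier mass is merged when we pass to a subspace. The same potential yields a single clustering that describes $A$ approximately (Section~\ref{sec:single}).

\subsection{Relationship to the Idempotent Theorem}
Cohen \cite{Coh60} characterized the idempotent measures on a locally compact abelian group in terms of cosets. Green and Sanders \cite{GS08a,GS08b} gave versions that have content for finite groups. Over all finite abelian groups the number of cosets must be at least exponential in $\gamma$, as intervals in groups of prime order show. A linear exponent is therefore the natural target, and we reach it up to a logarithm for the model group $\F_2^d$.

We take two ideas from \cite{GS08a}: find a subspace with a Freiman-type theorem, and refine it until every nontrivial coset of its annihilator has little Fourier mass. Our argument departs from the earlier ones in two ways.

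First, those arguments work with functions that are pointwise close to integers. We control the rounding error in the spectral norm itself, and we only ever round averages of the original binary function. Every residual is thus exactly integer-valued.

Second, we do not count the cosets that the Freiman-type theorem supplies. We use them only to bound the dimension of a smaller problem, and the logarithm of that dimension is what enters the exponent. For this reason the old exponential bound of Ruzsa \cite{Ruz99} is enough.

\subsection{Other Decomposition Approaches}
For matrices without invariance, Hambardzumyan, Hatami and Hatami \cite{HHH23} asked for a dimension-free decomposition into blocky matrices, which are the bipartite analogue of clustering matrices. Balla, Hambardzumyan and Tomon \cite{BHT} found large constant submatrices, and Goh and Hatami \cite{GH} gave decompositions of length polylogarithmic in the size for fixed $\gamma$. The dimension-free question is the subject of the recent characterization \cite{Char26}. These works cover more matrices than we do. Our concern is the dependence on $\gamma$ in the invariant case, with summands that are themselves invariant.

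\section{Problem Setup}\label{sec:setup}
A matrix $K$ is a {\bf valid clustering matrix} if there is a partition of the nodes such that $K_{uv}=1$ when $u,v$ lie in the same part and $K_{uv}=0$ otherwise. The max-norm is
\[
\|A\|_{\max}=\min_{A=XY^T}\|X\|_{\infty,2}\|Y\|_{\infty,2},
\]
where $\|\cdot\|_{\infty,2}$ is the largest Euclidean norm of a row.

Our node set is $\V=\F_2^d$. We call $A$ {\bf invariant} if $A_{uv}=f(u+v)$ for some function $f$, and {\bf binary} if its entries are in $\{0,1\}$. For a subspace $H$, the function $1_H$ gives the valid clustering matrix $K(H)$, whose clusters are the cosets of $H$.

Write $\hat f(\alpha)=\mathbb{E}_x f(x)(-1)^{\alpha\cdot x}$, and let $\|f\|=\sum_\alpha|\hat f(\alpha)|$ be the spectral norm of $f$. It is standard that
\begin{equation}
\|A\|_{\max}=\|f\|.
\label{eq:norms}
\end{equation}
Indeed, the Fourier expansion of $f(u+v)$ is a factorization with all squared row norms equal to $\|f\|$. Conversely, the trace-norm of $A$ equals $2^d\|f\|$ and is at most $2^d\|A\|_{\max}$.

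We will use that $\|f\|_\infty\le\|f\|$ and $\|fh\|\le\|f\|\,\|h\|$. Restricting to a coset does not increase the spectral norm. If $f$ is constant on the cosets of $H$, then it has the same norm as a function on $\V/H$.

\section{Max-Norm Decomposition}

\subsection{Theoretical Guarantee}\label{sec:guarantee}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. If $A$ is a nonzero invariant binary matrix on $\F_2^d$ and $\gamma=\|A\|_{\max}$, then there are subspaces $H_1,\dots,H_L$ such that
\[
A=\sum_{i=1}^L\pm K(H_i),\qquad L\le(2\gamma)^{c\gamma}.
\]
Equivalently, every nonzero $f:\F_2^d\to\{0,1\}$ with $\|f\|=\gamma$ is a signed sum of at most $(2\gamma)^{c\gamma}$ indicators of subspaces.
\end{theorem}

\noindent{\bf Remark 1:} The identity holds in every entry. The bound depends neither on $d$ nor on the density of $A$.

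\noindent{\bf Remark 2:} The proof uses that $A$ is binary and that the group is $\F_2^d$. It does not cover general integer entries, which \cite{San19} allows, nor other groups or non-invariant matrices. We also do not prove a matching lower bound on $L$ for $\F_2^d$.

\subsection{Comparison to Parity Decision Trees}\label{sec:trees}
A parity decision tree queries a linear form at each internal node, so its leaves partition $\F_2^d$ into cosets. Shpilka, Tal and Volk \cite{STV17} showed that a $\pm1$-valued function of spectral norm $M$ is computed by a tree with at most $2^{M^2}d^{2M}$ leaves. We replace the quadratic term in the exponent by $O(M\log 2M)$.

\begin{theorem}\label{thm:tree}
If $\phi:\F_2^d\to\{\pm1\}$ has $\|\phi\|\le M$, then $\phi$ is computed by a parity decision tree with at most $2^{48M\ln(2M(M+1))}(d+1)^{M}$ leaves.
\end{theorem}

The basic step, due to \cite{STV17} and to Tsang, Wong, Xie and Zhang \cite{TWXZ13}, is to query the sum of the two heaviest frequencies. On one branch the norm then drops by at least twice the largest coefficient, but that coefficient can be as small as $1/M$. We show that in this case a suitable batch of queries lowers our potential by a constant per query on \emph{every} branch.

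Trees alone cannot give Theorem~\ref{thm:main}, since the indicator of a single point needs $d+1$ leaves.

\section{Approximation by a Single Clustering}\label{sec:single}
If small errors are allowed, we can ask for one clustering in place of a signed sum. Call a clustering {\bf $\epsilon$-homogeneous} for $A$ if, between every two clusters (equal or not), the density of ones is at most $\epsilon$ or at least $1-\epsilon$. We first record how many clusters may be needed.

\begin{lemma}\label{lem:lower}
For every power of two $k$, there is an invariant binary matrix of max-norm $(k+1)/2$ for which every $\frac18$-homogeneous clustering into cosets of a subspace has at least $2^{k/2}$ clusters.
\end{lemma}

\begin{theorem}\label{thm:single}
Let $A$ be an invariant binary matrix on $\F_2^d$, let $M=2\|A\|_{\max}+1$ and let $0<\epsilon\le\frac12$. There is a subspace of codimension at most
\[
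48M\ln\frac{M(M+1)}{\epsilon}+2M
\]
whose cosets form an $\epsilon$-homogeneous clustering for $A$.
\end{theorem}

\noindent{\bf Remark 3:} By Lemma~\ref{lem:lower}, for fixed $\epsilon\le\frac18$ the codimension is optimal up to the factor $\log M$. Sampling frequencies as in \cite{BS92} gives codimension quadratic in $M$ and controls only most pairs of clusters. Regularity with no exceptional cosets was proved for the larger class of stable sets by Terry and Wolf \cite{TW19}, with codimension polynomial in $1/\epsilon$.

\appendix

\section{Proof of Lemma~\ref{lem:lower}}
We use the address function. For $x\in\F_2^{\log_2k}$ and $y\in\F_2^k$, with the coordinates of $y$ indexed by the values of $x$, let
\[
f(x,y)=\tfrac12+\tfrac12\sum_i1[x=i]\,(-1)^{y_i}.
\]
This is a binary function. The $k$ summands have norm one and disjoint spectra that avoid zero, so $\|f\|=(k+1)/2$.

Suppose the cosets of $H$ are $\frac18$-homogeneous, and let $H_0=\{h:(0,h)\in H\}$. Translation by an element of $H$ changes $f$ on at most a quarter of the points. Translation by $(0,h)$ changes it on a fraction $|h|/k$, where $|h|$ is the Hamming weight. Hence $|h|\le k/4$ throughout $H_0$. The average weight in $H_0$ is half the number of coordinates on which $H_0$ does not vanish, so $\dim H_0\le k/2$. Therefore $\dim H\le k/2+\log_2k$, and $H$ has codimension at least $k/2$. \qed

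\section{Proof of Theorems~\ref{thm:tree} and \ref{thm:single}}
We define the potential, show that it can be lowered at a constant rate, and then derive both theorems.

\subsection{Notation}\label{sec:notation}
Fix $\phi:\F_2^d\to\{\pm1\}$ with $\|\phi\|\le M$. Note that $M\ge1$.

\subsubsection{Frequency Class Notations}
Let $U$ be a subspace of frequencies. We call its cosets \emph{classes}, and for a class $C$ we put
\[
\phi_C(x)=\sum_{\alpha\in C}\hat\phi(\alpha)(-1)^{\alpha\cdot x},\qquad m(C)=\|\phi_C\|=\sum_{\alpha\in C}|\hat\phi(\alpha)|.
\]
Let $P_U$ be the operator that keeps only the frequencies in $U$. It averages a function over the cosets of $U^\perp$.

The classes index the characters of $U^\perp$, and the function $y\mapsto\phi(z+y)$ on $U^\perp$ has Fourier coefficient $\phi_C(z)$ at $C$. The number $|\phi_C(z)|$ depends only on the coset $Z=z+U^\perp$, and we call it the \emph{amplitude} of $C$ on $Z$. It is at most $m(C)$. By Parseval's identity, the squared amplitudes on $Z$ sum to one.

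\subsubsection{Potential Notations}
For a parameter $0<\tau\le1$, define
\[
g(x)=\int_0^x\ln\frac{M+1}{u+\tau}\,du\quad(0\le x\le M),\qquad
\Phi(U)=\sum_{C}g(m(C)),
\]
where the sum is over all classes of $U$. The function $g$ is increasing, and
\begin{equation}
0\le\Phi(U)\le M\ln\frac{M+1}{\tau}.
\label{eq:range}
\end{equation}
Merging two masses $x$ and $y$ lowers the potential by
\begin{equation}
\Delta(x,y)=g(x)+g(y)-g(x+y)=\int_0^x\!\!\int_0^y\frac{dv\,du}{u+v+\tau}\ge\frac{xy}{x+y+\tau}.
\label{eq:merge}
\end{equation}
In particular, $\Delta$ is nondecreasing in each argument, and $\Phi$ does not increase when $U$ is enlarged.

\subsection{Potential Decrease}
\begin{lemma}\label{lem:merge}
Let $0<\epsilon\le\frac12$ and $\tau=\epsilon/M$. If all amplitudes on some coset of $U^\perp$ are at most $1-\epsilon$, then there is a subspace $U'\supsetneq U$ with
\[
\Phi(U)-\Phi(U')\ge\tfrac1{48}\dim(U'/U).
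\]
\end{lemma}

\begin{proof}
Let $U_0=U$, let $Z_0$ be the given coset, and let $C_0$ be a class of largest amplitude on it. Suppose we have $U_t$, a coset $Z_t$ of $U_t^\perp$, and a class $C_t$ of largest amplitude $a_t\le1-\epsilon$. Let $C_t'$ have the largest amplitude $b_t$ among the other classes. Since $\epsilon\le1-a_t^2\le b_tM$, we have
\[
a_t\ge b_t\ge\tau.
\]
Put $U_{t+1}=U_t\cup(C_t+C_t')$. Then $Z_t$ splits into two cosets of $U_{t+1}^\perp$, and $\phi_{C_t}\phi_{C_t'}$ is positive on one of them, which we take as $Z_{t+1}$. On it the class $C_{t+1}=C_t\cup C_t'$ has amplitude $a_t+b_t$, while every other class has amplitude at most $2b_t$. Thus $a_{t+1}=a_t+b_t$.

We claim that for any times $s<t$ of this process,
\begin{equation}
\Phi(U_s)-\Phi(U_t)\ge\frac{a_t^2-a_s^2}{9b_s}.
\label{eq:key}
\end{equation}
Consider a class $D$ of $U_t$, with amplitude $v$ on $Z_t$. It is a union of classes of $U_s$. List their amplitudes on $Z_s$ as $x_1\ge x_2\ge\cdots$, let $m_i\ge x_i$ be their masses, and put $r=\sum_{i\ge2}x_i$. The contribution of $D$ to the left side of \eqref{eq:key} is
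\[
\delta_D=\sum_{i\ge2}\Delta(m_1+\dots+m_{i-1},\,m_i)\ge\sum_{i\ge2}\Delta(x_1,x_i)\ge\sum_{i\ge2}\frac{x_1x_i}{x_1+x_i+\tau}.
\]

If $D\ne C_t$, then $D$ does not contain $C_s$. So $x_1\le b_s$ and $\delta_D\ge x_1r/(3b_s)$. Since $v\ge x_1-r$, we have $v^2\ge x_1^2-2x_1r$; this is trivial if $r>x_1$. Also $\sum_{i\ge2}x_i^2\le x_1r$. Hence $\sum_ix_i^2-v^2\le3x_1r$, and
\[
\delta_D\ge\frac{1}{9b_s}\Big(\sum_ix_i^2-v^2\Big).
\]
If $D=C_t$, then $x_1=a_s\ge\tau$ and $x_i\le b_s$ for $i\ge2$. In this case
\[
\delta_D\ge\frac r3\ge\frac1{9b_s}\sum_{i\ge2}x_i^2.
\]
Summing over $D$ gives $\big((1-a_s^2)-(1-a_t^2)\big)/(9b_s)$, which proves \eqref{eq:key}.

Taking $t=s+1$ in \eqref{eq:key} shows that step $s$ lowers $\Phi$ by at least $2a_s/9$. If $a_0\ge\frac14$, we can therefore take $U'=U_1$.

Otherwise, let $k\ge1$ be the first time with $a_k\ge\frac14$. Then $a_k\le2a_{k-1}<\frac12$, so some $s<k$ has $b_s\le1/(2k)$. Continue the process until the first time $t$ at which $a_t>\frac12$ or $t=2k$. All these steps are allowed because $\frac12\le1-\epsilon$. If $a_t>\frac12$, then \eqref{eq:key} gives a decrease of at least
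\[
\Big(\frac14-\frac1{16}\Big)\frac{2k}{9}=\frac k{24}\ge\frac t{48}.
\]
If not, then $t=2k$ and each of the last $k$ steps lowers $\Phi$ by at least $\frac1{18}$, for a total of at least $t/36$. In both cases we take $U'=U_t$.
\end{proof}

\subsection{Clustering Construction}
We prove Theorem~\ref{thm:single}. Let $\phi=1-2f$, so that $\|\phi\|\le M$ by \eqref{eq:norms}. Set $\tau=\epsilon/M$ and start from $U=\{0\}$.

Suppose that on some coset of $U^\perp$ the mean of $\phi$ has absolute value at most $1-\epsilon$. If all amplitudes on this coset are at most $1-\epsilon$, enlarge $U$ by Lemma~\ref{lem:merge}. By \eqref{eq:range}, such steps add at most $48M\ln(M(M+1)/\epsilon)$ dimensions in total. Otherwise, some class $C\ne U$ has $m(C)>\frac12$, and we replace $U$ by $U\cup C$. This adds one dimension and raises $m(U)$ by more than $\frac12$, so it happens at most $2M$ times.

When the process stops, the density of $f$ on every coset of $H=U^\perp$ is within $\epsilon$ of $0$ or $1$. The density of $A$ between $u+H$ and $v+H$ is the density of $f$ on $u+v+H$. \qed

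\subsection{Tree Construction}
We prove Theorem~\ref{thm:tree}. Fix $\epsilon=\frac12$ and $\tau=1/(2M)$, and put $\Psi(\phi)=\sum_\alpha g(|\hat\phi(\alpha)|)$. Since $g$ is increasing, any restriction $\phi'$ of $\phi$ to a coset of $U^\perp$ satisfies
\begin{equation}
\Psi(\phi')\le\Phi(U)\le\Phi(\{0\})=\Psi(\phi).
\label{eq:restrict}
\end{equation}
We show by induction on $d$ that every $\pm1$-valued $\phi$ with $\|\phi\|\le M$ has a tree with at most
\[
2^{48\Psi(\phi)}(d+1)^{\ell}\quad\text{leaves, where }\ell=\lfloor\|\phi\|\rfloor\ge1.
\]
By \eqref{eq:range}, this implies the theorem. Let $a=\max_\alpha|\hat\phi(\alpha)|$.

If $a=1$, then $\phi$ is a character up to sign, and $\min(2,d+1)$ leaves suffice. This includes the case $d=0$.

If $a\le\frac12$, apply Lemma~\ref{lem:merge} with $U=\{0\}$, and query a basis of $U'$. Let $t=\dim U'\ge1$. By \eqref{eq:restrict}, each of the $2^t$ restrictions has $\Psi(\phi')\le\Psi(\phi)-t/48$. The induction hypothesis gives the bound.

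If $\frac12<a<1$, we use the step of \cite{STV17,TWXZ13}. Let $b>0$ be the second largest absolute coefficient, and query the sum $\beta$ of the two corresponding frequencies. Group the terms of the Fourier expansion in pairs $\{\alpha,\alpha+\beta\}$. Consider the branch on which the two largest terms have the same sign. As $\phi^2=1$ has no coefficient at $\beta$, the products of the pairs sum to zero. The pairs with opposite signs therefore have products of total absolute value at least $ab$. All their members have absolute value at most $b$, so the smaller members of these pairs have absolute values summing to at least $a$. Thus the norm drops by at least $2a>1$ on this branch, and it does not increase on the other. By induction and \eqref{eq:restrict}, the number of leaves is at most
\[
2^{48\Psi(\phi)}\big(d^{\ell-1}+d^{\ell}\big)\le2^{48\Psi(\phi)}(d+1)^\ell.
\]
This completes the induction. \qed

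\section{Proof of Theorem~\ref{thm:main}}
We first give a condition under which an average of $f$ is close in norm to a binary function, and show that the condition can be met by adding few frequencies. We then use these rounded averages to split $f$ into pieces of small dimension. Two auxiliary lemmas on integer-valued functions are proved at the end.

Throughout, $\phi=1-2f$ and $M=2\gamma+1\ge3$, so that $\|\phi\|\le M$. We use the notation of Section~\ref{sec:notation} for $\phi$.

\subsection{Sufficient Rounding Condition}
Call $U$ \emph{$\theta$-regular} if $m(C)\le\theta$ for every class $C\ne U$. The whole frequency space is $\theta$-regular. So is the intersection of two $\theta$-regular subspaces, because each of its nontrivial classes lies in a nontrivial class of one of them.

\begin{lemma}\label{lem:round}
Let $U$ be $\theta$-regular with $\theta\le1/(2M)$. Then $w=P_U\phi$ vanishes nowhere and $\|1/w\|\le2M$. The binary function $f_U=(1-\operatorname{sign}w)/2$ is constant on the cosets of $U^\perp$ and satisfies
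\[
\|f_U-P_Uf\|\le M^2\theta.
\]
\end{lemma}

\begin{proof}
The spectrum of $\phi_C\phi_D$ lies in $C+D$, which equals $U$ exactly when $C=D$. Applying $P_U$ to $\phi^2=1$ thus gives $w^2=1-\rho$, where
\[
\rho=\sum_{C\ne U}\phi_C^2,\qquad\|\rho\|\le\sum_{C\ne U}m(C)^2\le M\theta\le\tfrac12.
\]
So $w$ vanishes nowhere, $1/w=w(1-\rho)^{-1}$ and $\operatorname{sign}w=w(1-\rho)^{-1/2}$. The power series of $(1-\rho)^{-1}$ and $(1-\rho)^{-1/2}$ have nonnegative coefficients, and the norm is submultiplicative. Hence $\|1/w\|\le2M$ and
\[
\|\operatorname{sign}w-w\|\le M\big((1-\|\rho\|)^{-1/2}-1\big)\le M\|\rho\|\le M^2\theta.
\]
Finally, $f_U-P_Uf=(w-\operatorname{sign}w)/2$.
\end{proof}

We will need $\theta$ exponentially small in $M$, so it is essential that the next bound is logarithmic in $1/\theta$.

\begin{lemma}\label{lem:regular}
For $0<\theta\le1/(2M)$, every subspace $U_0$ lies in a $\theta$-regular subspace $U$ with $\dim(U/U_0)\le8M^2\ln(2M/\theta)$.
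\end{lemma}

\begin{proof}
Use the potential with $\tau=\theta$, and start from $U=U_0$. While $U$ is not $\theta$-regular, take a class $C\ne U$ of largest mass $a>\theta$, and replace $U$ by $U\cup C$. Each step raises $m(U)$ by $a$, so at most $2M^2$ steps have $a>1/(2M)$.

Consider a step with $a\le1/(2M)$. Before this step $U$ is $\frac1{2M}$-regular, so $w=P_U\phi$ has $\|1/w\|\le2M$ by Lemma~\ref{lem:round}. The part of $\phi^2=1$ with spectrum in $C$ is zero, which gives
\[
w\,\phi_C=-\sum_{\{D,D+C\}}\phi_D\,\phi_{D+C}.
\]
Here the sum is over the unordered pairs of classes other than $\{U,C\}$. Dividing by $w$ and taking norms yields
\[
a\le2M\sum_{\{D,D+C\}}m(D)\,m(D+C).
\]
The step merges each of these pairs, and their masses and $\tau$ are all at most $a$. By \eqref{eq:merge}, the potential drops by at least $\frac1{3a}\cdot\frac a{2M}=\frac1{6M}$. By \eqref{eq:range}, there are at most $6M^2\ln(2M/\theta)$ such steps. Adding the two counts proves the lemma.
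\end{proof}

\subsection{Decomposition Construction}
Let $B=\exp(M^{O(1)})$ be the constant of Lemma~\ref{lem:dense} below, and set
\[
\eta=\frac{2^{-M-3}}{B},\qquad\theta=\frac{\eta}{M^2},\qquad r=8M^2\ln\frac{2M}{\theta}=M^{O(1)}.
\]
We choose $\theta$-regular subspaces $U_1,U_2,\dots$ one at a time, maintaining
\begin{equation}
\sum_{\alpha\in U_1\cup\dots\cup U_j}|\hat f(\alpha)|\ge\frac j2.
\label{eq:invariant}
\end{equation}
This forces $j\le2\gamma<M$, and hence $2^{j+1}\eta\le1/(4B)$.

Suppose $U_1,\dots,U_j$ have been chosen, where $j\ge0$. For $I\subseteq[j]$, let $U_I=\bigcap_{i\in I}U_i$. Here $U_\emptyset$ is the whole space, so $f_{U_\emptyset}=f$. Every $U_I$ is $\theta$-regular, and we define the integer-valued residual
\[
e_j=\sum_{I\subseteq[j]}(-1)^{|I|}f_{U_I}.
\]
The operator $Q_j=\sum_I(-1)^{|I|}P_{U_I}=\prod_{i\le j}(1-P_{U_i})$ deletes the frequencies in $U_1\cup\dots\cup U_j$. Lemma~\ref{lem:round} gives $\|e_j-Q_jf\|\le2^j\eta$, so $\|e_j\|\le M$.

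If $e_j=0$, we stop. Otherwise, let $S$ be its support. Lemma~\ref{lem:dense} provides a coset $z+H$ with
\begin{equation}
|S\cap(z+H)|\ge\max(|S|,|H|)/B.
\label{eq:dense}
\end{equation}
By Lemma~\ref{lem:regular}, there is a $\theta$-regular $U\supseteq H^\perp$ such that $H'=U^\perp$ has index at most $2^r$ in $H$. Put $U_{j+1}=U$ and
\begin{equation}
p_j=e_j-e_{j+1}=\sum_{I\subseteq[j]}(-1)^{|I|}f_{U_I\cap U}.
\label{eq:piece}
\end{equation}
This function is integer-valued and constant on the cosets of $H'$. By Lemma~\ref{lem:round},
\begin{equation}
\|p_j-P_UQ_jf\|\le2^j\eta\le\tfrac12,
\label{eq:piecenorm}
\end{equation}
and in particular $\|p_j\|\le M$.

\subsubsection{Progress of the Construction}
For each $I$, two applications of Lemma~\ref{lem:round} give
\[
\|P_Uf_{U_I}-f_{U_I\cap U}\|_\infty\le\|P_U(f_{U_I}-P_{U_I}f)\|+\|P_{U_I\cap U}f-f_{U_I\cap U}\|\le2\eta.
\]
On any coset of $H'$, the mean of the binary function $f_{U_I}$ is thus within $2\eta$ of the constant $f_{U_I\cap U}\in\{0,1\}$. So these two functions differ on at most a $2\eta$ fraction of the coset. A union bound over $I$ shows that
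\begin{equation}
e_j=p_j\ \text{ on all but a fraction }\tfrac1{4B}\text{ of every coset of }H'.
\label{eq:agree}
\end{equation}

By \eqref{eq:dense}, the set $S$ has density at least $1/B$ on some coset of $H'$ inside $z+H$. By \eqref{eq:agree}, $p_j$ is nonzero on that coset, so $\|p_j\|\ge1$. Now \eqref{eq:piecenorm} gives $\|P_UQ_jf\|\ge\frac12$. This norm is the Fourier mass of $f$ in $U\setminus(U_1\cup\dots\cup U_j)$, so \eqref{eq:invariant} holds for $j+1$.

The construction therefore stops at some $J\le2\gamma$ with $e_J=0$. As $e_0=f$, we obtain
\[
f=p_0+\dots+p_{J-1}.
\]

\subsubsection{Size of the Decomposition}
Fix $j<J$, and let $N$ be the number of cosets of $H'$ on which $p_j$ is nonzero. By \eqref{eq:agree}, at least half of each such coset lies in $S$. By \eqref{eq:dense}, $|S|\le B|H|$. Hence
\[
N\le2|S|/|H'|\le2^{r+1}B.
\]
Apply Lemma~\ref{lem:span} below to $p_j$ as a function on $\V/H'$. It shows that $p_j$ vanishes outside a subspace $W\supseteq H'$ with
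\[
k=\dim(W/H')\le8M^2\ln(4MN)=M^{O(1)}.
\]
Multiplying \eqref{eq:piece} by $1_W$ gives
\[
p_j=\sum_{I\subseteq[j]}(-1)^{|I|}\,1_W\,f_{U_I\cap U}.
\]

Each $f_{U_I\cap U}$ restricts to a binary function on $W/H'\cong\F_2^k$ of norm at most $\gamma+1$. Its $\pm1$-valued version has norm at most $M+2$. By Theorem~\ref{thm:tree}, it has a tree with at most
\[
2^{O(M\log M)}(k+1)^{M+2}=M^{O(M)}
\]
leaves. Taking the leaves on which the binary function equals one, we write $1_Wf_{U_I\cap U}$ as a sum of $M^{O(M)}$ indicators of cosets in $\V$.

A coset $x+E$ is either a subspace or satisfies $1_{x+E}=1_{E+\langle x\rangle}-1_E$. Summing over $I$ and $j$, we have written $f$ as a signed sum of at most
\[
2\cdot2^J\cdot M^{O(M)}=(2\gamma)^{O(\gamma)}
\]
subspace indicators. Evaluating at $u+v$ gives the decomposition of $A$. \qed

\subsection{Auxiliary Lemmas}
The first lemma is a standard consequence of two published theorems, which we state for nonempty $S\subseteq\F_2^d$ and $\kappa\ge2$.
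\begin{itemize}
\item[(a)] (Balog--Szemer\'edi--Gowers; see \cite[Section~2.5]{TV06}.) There is an absolute constant $c_0$ such that if at least $|S|^3/\kappa$ quadruples in $S^4$ sum to zero, then some $S'\subseteq S$ has $|S'|\ge\kappa^{-c_0}|S|$ and $|S'+S'|\le\kappa^{c_0}|S'|$.
\item[(b)] (Ruzsa \cite{Ruz99}.) If $|S+S|\le\kappa|S|$, then $S$ lies in a coset of a subspace of size at most $\kappa^22^{\kappa^4}|S|$.
\end{itemize}

\begin{lemma}\label{lem:dense}
For $M\ge2$ there is a number $1\le B\le\exp(M^{O(1)})$ with the following property. If $e:\F_2^d\to\mathbb{Z}$ has $\|e\|\le M$ and support $S\ne\emptyset$, then some coset $z+H$ satisfies $|S\cap(z+H)|\ge\max(|S|,|H|)/B$.
\end{lemma}

\begin{proof}
Parseval's identity and H\"older's inequality give
\[
2^{-d}|S|\le\sum_\alpha\hat e(\alpha)^2\le M^{2/3}\Big(\sum_\alpha\hat e(\alpha)^4\Big)^{1/3}.
\]
Moreover,
\[
\sum_\alpha\hat e(\alpha)^4=2^{-3d}\sum_{x_1+x_2+x_3+x_4=0}e(x_1)e(x_2)e(x_3)e(x_4).
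\]
Since $|e|\le M$, at least $|S|^3/M^6$ quadruples in $S^4$ sum to zero. Apply (a), and then apply (b) to the resulting set $S'$.
\end{proof}

The second lemma is the usual application of Rudin's inequality \cite{Rud60} to independent points.

\begin{lemma}\label{lem:span}
If $p:\F_2^d\to\mathbb{Z}$ has $\|p\|\le M$ and is nonzero at exactly $N\ge1$ points, then these points span a subspace of dimension at most $8M^2\ln(4MN)$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_k$ be linearly independent points of the support, with $k\ge1$, and put
\[
h(\alpha)=\sum_{i=1}^k\operatorname{sign}(p(x_i))\,(-1)^{\alpha\cdot x_i}.
\]
For uniform $\alpha$ this is a sum of $k$ independent uniform signs. Hence $|h(\alpha)|>k/(2M)$ with probability at most $2e^{-k/(8M^2)}$. Using $|h|\le k$ and $|\hat p(\alpha)|\le2^{-d}MN$ on that event, we get
\[
k\le\sum_i|p(x_i)|=\sum_\alpha\hat p(\alpha)h(\alpha)\le\frac k2+2kMN\,e^{-k/(8M^2)}.
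\]
Rearranging gives $k\le8M^2\ln(4MN)$.
\end{proof}

\end{document}
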